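# OPTIMAL COMPOSITION FOR PROBABILISTIC DIFFERENTIAL PRIVACY, UP TO A ONE-STEP PENALTY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Approximate differential privacy (ADP) has an optimal composition theorem, but converting its conclusion to probabilistic differential privacy (PrDP) costs a penalty on both parameters. We study the best PrDP guarantee for an adaptive composition of $k$ algorithms whose privacy bounds are fixed in advance. The optimal δ is the probability that an associated random walk ever exceeds ε, up to a shift of ε by $2\sinh h$. Here $h$, assumed finite, is the largest conversion penalty of a single step. There is no factor on δ, the shift does not depend on $k$, and in general it cannot be smaller than $h$. We give bounds of the same kind for $(\varepsilon_j,\delta_j)$-PrDP steps and for $(\varepsilon_j,\delta_j)$-ADP steps, with a shift $O(\max\varepsilon_j+\sum\delta_j)$ when $\varepsilon_j\le1$ and $\delta_j\le 1/2$. For steps with bounded privacy loss we also bound concurrent composition, and we show that it can be strictly worse than sequential composition.

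## 1. Introduction

Differential privacy [6] limits how much the output of an algorithm can reveal about one record. Two of its relaxations use the same parameters ε and δ. In *probabilistic differential privacy* (PrDP) [12], δ bounds the probability that the privacy loss exceeds ε. In *approximate differential privacy* (ADP), δ is an additive slack in a comparison of probabilities. Zhao et al. [20] showed that $(\varepsilon,\delta)$-ADP implies $(\varepsilon+s,\delta/(1-e^{-s}))$-PrDP for every $s>0$. Guingona, Kolesnikov, Nierwinski and Schweitzer [9] asked how large these penalties must be, and proved that neither can be dropped.

Many algorithms in use are compositions of a large number of steps. For ADP, the worst case of a composition is known exactly [10, 14, 5, 21]: replace each step by its least private version and add the resulting independent privacy losses. The proofs rely on post-processing, which does not preserve PrDP [13]. The same sum gives the PrDP parameters of independent repetitions of a fixed pair of distributions [16], but it does not give the worst case.

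Two general methods are available for PrDP. The first applies exponential martingale inequalities to the privacy loss [7, 19], and so inherits the slack of the Chernoff bound. The second composes optimally in ADP and converts at the end. It is a form of the comparison with convex functions used by Pinelis [15] and Bentkus [3], and its penalty reflects the spread of the total loss, however small the steps are. What is the true failure probability of a composition, and how much of this penalty is necessary?

We show that the necessary penalty is that of a single step. Let $S_0=0,S_1,\dots,S_k$ be the random walk whose endpoint appears in the ADP composition theorem, and let $\bar S=\max_jS_j$. The privacy bounds of the steps are fixed in advance throughout.

(1) If each step has conversion penalty at most $h<\infty$, then the worst-case probability that the total loss exceeds $t$ lies between $\mathbb P(\bar S>t)$ and $\mathbb P(\bar S>t-2\sinh h)$. Unbounded losses are allowed, including Gaussian and subsampled Gaussian ones.

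(2) For $(\varepsilon_j,\delta_j)$-PrDP steps, and for $(\varepsilon_j,\delta_j)$-ADP steps, we determine the worst case up to an explicit shift of $t$. In the second case the penalty formula of [20, 9] reappears as a hazard rate along the walk. For $(\varepsilon,0)$-private steps the answer is exact at $t=\varepsilon,2\varepsilon,\dots,(k-1)\varepsilon$.

(3) For losses bounded by $\varepsilon_0$, concurrent composition obeys the bound $e^{10\varepsilon_0}\mathbb P(\bar S>t-10\varepsilon_0)$. It can be strictly worse than sequential composition. For ADP the two are known to have the same guarantees [17, 11, 18].

The closest earlier results that we know are those of Bentkus [2] and Dzindzalieta [8]. They found the largest probability that a martingale with increments in $[-1,1]$ reaches a given level, for integer and for real levels respectively. Our backward induction follows their approach, and the exact statement in (2) is a likelihood-ratio analogue of Bentkus's theorem. The main new tool is a comparison that works for step distributions that are arbitrary, unequal and unbounded, provided that their penalties are finite.

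## 2. Background

Outputs take values in standard Borel spaces. Let $P$ and $Q$ be the output distributions of an algorithm on two adjacent inputs. Let $R=dQ/dP$ be the density of the absolutely continuous part of $Q$. The *privacy loss* is $L=-\ln R$, viewed as a random variable under $P$.

**Definition 2.1.** For real $t$, put
$$\delta_{\rm Pr}(t)=P(L>t),\qquad \delta_{\rm A}(t)=\sup_E\,\big[P(E)-e^tQ(E)\big]=\mathbb E(1-e^{t-L})_+ .$$
An algorithm is $(\varepsilon,\delta)$-*PrDP* if $\delta_{\rm Pr}(\varepsilon)\le\delta$ for every ordered pair of adjacent inputs. It is $(\varepsilon,\delta)$-*ADP* if the same holds for $\delta_{\rm A}$.

We describe the privacy of one step by a dominating pair, as in [21].

**Definition 2.2.** A *reference loss* is a real random variable $X$ with $\mathbb Ee^{-X}=1$. It is the privacy loss of the pair $(P_X,Q_X)$, where $P_X$ is the law of $X$ and $dQ_X=e^{-x}dP_X$. It is *symmetric* if the loss of $(Q_X,P_X)$ has the same law.

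A pair $(P,Q)$ is *dominated* by $X$ if $\delta_{\rm A}(t)\le\mathbb E(1-e^{t-X})_+$ for all real $t$. Equivalently,
$$\mathbb E\min(R,r)\ge\mathbb E\min(e^{-X},r)\quad\text{for all }r>0.\tag{1}$$

The *randomized response loss* with parameter ε takes the values $\pm\varepsilon$, the positive one with probability $e^\varepsilon/(1+e^\varepsilon)$. Domination by it is $(\varepsilon,0)$-privacy. Domination by $N(\mu^2/2,\mu^2)$ is *μ-Gaussian differential privacy* (μ-GDP) [5]. Both losses are symmetric.

We use the following fact from [10]. A pair that satisfies $\delta_{\rm A}(\varepsilon)\le\delta$ in both orders is a post-processing of *leaky randomized response*, which announces the input with probability δ and otherwise runs randomized response with parameter ε.

In [9, Lemma 2.3], passing from δ to $g(\delta)$ adds $-\ln(1-\delta/g(\delta))$ to ε. We evaluate this expression on the two privacy curves of a single step.

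**Definition 2.3.** The *penalty* of a reference loss $X$ is the supremum of
$$-\ln\Big(1-\frac{\delta_{\rm A}(t)}{\delta_{\rm Pr}(t)}\Big)$$
over both orders of $(P_X,Q_X)$ and all $t\ge0$ with $\delta_{\rm Pr}(t)>0$. The penalty of $X=0$ is $0$.

Thus the penalty is at most $h$ when, in either order, merging all outputs of loss greater than $t\ge0$ gives an output of loss at most $t+h$. With $\rho=e^{-X}$ and $\lambda=e^h$, this says that
$$\mathbb E[\rho;\rho<r]\ge \frac r\lambda\,\mathbb P(\rho<r)\quad(0<r\le1),\qquad \mathbb E[\rho;\rho>r]\le\lambda r\,\mathbb P(\rho>r)\quad(r\ge1).\tag{2}$$

If $|X|\le\varepsilon_0$, the penalty is at most $\varepsilon_0$. The Gaussian penalty is computed in Corollary 3.3. Subsampling, which replaces $P_X$ by $(1-q)Q_X+qP_X$, does not increase the penalty. Indeed, it transforms the loss of every event by $x\mapsto\ln(1-q+qe^x)$, an increasing 1-Lipschitz map that fixes $0$.

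**Definition 2.4.** In an *adaptive composition*, step $j\in\{1,\dots,k\}$ is a pair of distributions that may depend on all earlier outputs, and all outputs are released. The total loss is the sum of the losses of the steps. Given a condition that step $j$ must satisfy after every history, we write $\Delta(t)$ for the supremum of $\delta_{\rm Pr}(t)$ over all such compositions.

When the conditions are symmetric in the two inputs, $\Delta(t)$ is the least δ for which every such composition is $(t,\delta)$-PrDP.

For independent reference losses $X_1,\dots,X_k$ we write
$$S_j=X_1+\dots+X_j,\qquad \bar S=\max_{0\le j\le k}S_j.$$

**Definition 2.5.** In an *interleaving* of $X_1,\dots,X_k$, these variables are drawn in secret, from $\prod P_{X_i}$ on one input and from $\prod Q_{X_i}$ on the other. A transcript is then built in finitely many rounds. In each round the transcript so far determines an index $i$, and a message is drawn from a distribution that depends only on that transcript and on $X_i$. We write $\Delta_{\rm con}(t)$ for the supremum of $\delta_{\rm Pr}(t)$ over the transcripts of all interleavings.

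This models concurrent composition. Let $X$ be symmetric, and consider an interactive mechanism with finite communication whose view is dominated by $X$ for every adversary. By the simulation theorem of Vadhan and Zhang [18] and Blackwell's theorem [4], on any two adjacent inputs this mechanism is an interactive post-processing of one draw from $P_X$ or $Q_X$. The view of an adversary who queries $k$ such mechanisms concurrently is therefore an interleaving.

## 3. Results

This section states the results and the ideas behind them. Complete proofs are in Section 4. The main tool is a comparison of running maxima.

**Lemma 3.1.** *Let $X_1,\dots,X_k$ be independent reference losses with penalties at most $h\in(0,\infty)$, and let $s=2\sinh h$. Let $R_1,\dots,R_k\ge0$ be an adapted sequence such that the conditional law of $R_j$ given the past satisfies (1) with $X=X_j$. Then for all real $t$,*
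$$\mathbb P\Big(\min_{0\le j\le k}R_1\cdots R_j\le e^{-t}\Big)\le\mathbb P(\bar S>t-s).$$
*If $|X_j|\le\varepsilon_0$ for all $j$, where $\varepsilon_0>0$, the same holds with $s=\varepsilon_0$.*

Condition (1) compares only concave functions, and the probability of avoiding a barrier is not concave in the starting point. We replace that probability by a function that is affine near the barrier. The second inequality in (2) keeps this function concave from one step to the next. The first shows that it stays above the survival probability of the reference walk. For unbounded losses, the affine piece must also be bent so that it vanishes smoothly at the barrier.

**Theorem 3.2.** *Suppose that step $j$ is required to be dominated by $X_j$, and that all the penalties are at most $h\in(0,\infty)$. Then for every $t\ge0$,*
$$\mathbb P(\bar S>t)\ \le\ \Delta(t)\ \le\ \mathbb P(\bar S>t-2\sinh h).$$
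*If $|X_j|\le\varepsilon_0$ for all $j$, then $2\sinh h$ may be replaced by $\varepsilon_0$.*

*Conversely, let $k=1$, let $X_1$ be any symmetric reference loss with penalty $h$, and let $0\le s<h$. Then $\Delta(t)>\mathbb P(\bar S>t-s)$ for some $t\ge0$.*

For small $h$, the shift is therefore optimal within a factor $2+o(1)$. Randomized response shows that the shift $\varepsilon_0$ is optimal for losses bounded by $\varepsilon_0$.

Let Φ be the standard normal distribution function, and let $\bar\Phi=1-\Phi$.

**Corollary 3.3.** *Suppose that step $j$ is required to be $\mu_j$-GDP, where $\mu_j>0$. Put $\mu^2=\sum\mu_j^2$ and $\mu_0=\max\mu_j$. For $t>0$, let*
$$B_\mu(t)=\bar\Phi\Big(\frac t\mu-\frac\mu2\Big)+e^t\,\bar\Phi\Big(\frac t\mu+\frac\mu2\Big),\qquad h=\ln\frac{\Phi(\mu_0/2)}{\Phi(-\mu_0/2)} .$$

*(1) The composition is $(t+2\sinh h,\,B_\mu(t))$-PrDP.*

*(2) If μ is fixed and $\mu_0\to0$, then $h=O(\mu_0)$ and $\Delta(t)\to B_\mu(t)$.*

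*(3) There is a $t'>t$, depending only on μ and $t$, such that some μ-GDP algorithm is not $(t',B_\mu(t))$-PrDP.*

The optimal ADP guarantee for this composition is μ-GDP, whose curve is $B_\mu$ with the plus sign between the two terms changed to a minus sign [5]. By (3), every conversion that uses only this curve pays a penalty on ε that is bounded away from zero. By (1), the true penalty for $k$ equal steps is $O(k^{-1/2})$.

In the next two theorems, $\varepsilon_j>0$, $0\le\delta_j<1$ and $\varepsilon_0=\max\varepsilon_j$. The variable $X_j$ is the randomized response loss with parameter $\varepsilon_j$. The first theorem is a PrDP counterpart of the composition theorems of [10, 14].

**Theorem 3.4.** *Suppose that step $j$ is required to be $(\varepsilon_j,\delta_j)$-PrDP. Put*
$$C(t)=1-\mathbb P(\bar S\le t)\prod_{j}(1-\delta_j),\qquad s=\varepsilon_0+\sum_j(1+e^{\varepsilon_j})\delta_j .$$
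*Then $C(t)\le\Delta(t)\le C(t-s)$ for all $t\ge0$.*

*If every $\varepsilon_j$ equals ε and every $\delta_j$ equals $0$, then for integers $1\le m<k$,*
$$\Delta(m\varepsilon)=\mathbb P(\bar S\ge m\varepsilon)=\mathbb P(S_k\ge m\varepsilon)+e^{m\varepsilon}\,\mathbb P(S_k<-m\varepsilon).$$

An ADP step can do more harm than a PrDP step, because it can spread its mass $\delta_j$ over a larger event whose loss is just enough to cross the threshold. For $x>0$ put
$$g_j(x)=\min\Big(1,\frac{\delta_j}{1-e^{-x}}\Big),$$
and define $g_j(0)$ by continuity. This is the conversion formula of [20, 9].

**Theorem 3.5.** *Suppose that step $j$ is required to be $(\varepsilon_j,\delta_j)$-ADP. Put*
$$D(t)=1-\mathbb E\Big[\prod_{j=1}^k\big(1-g_j(t-S_{j-1})\big);\ \bar S\le t\Big],\qquad s=2\varepsilon_0+6e^{\varepsilon_0}\sum_j\frac{\delta_j}{1-\delta_j}.$$
*Then $D(t)\le\Delta(t)\le D(t-s)$ for all $t\ge0$.*

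So the penalty on $\delta_j$ is determined by the budget that remains when step $j$ is run. The proof follows that of Lemma 3.1, but the zero of the affine piece must now move slightly at each step.

An interleaving has no fixed order of steps, so this induction does not apply to it. We instead condition on the transcript, which leaves the $X_i$ independent, and use the following substitute for the reflection principle.

**Lemma 3.6.** *Let $T$ be a finite sum of independent random variables, each taking values in an interval of length $w$. If $\mathbb Ee^{-T}\le1$, then*
$$\mathbb E\big[1+e^{-T};\,T\ge-2w\big]\ge1 .$$

The proof differentiates a tail probability along an exponential family and compares it with a normal distribution function. This method is due to Alfers and Dinges [1] and Zubkov and Serov [22], who applied it to classical families such as the binomial.

**Theorem 3.7.** *(1) If $|X_j|\le\varepsilon_0$ for all $j$, where $\varepsilon_0>0$, then for all $t\ge0$,*
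$$\mathbb P(\bar S>t)\le\Delta_{\rm con}(t)\le\mathbb E\big[1+e^{t-S_k};\,S_k\ge t-4\varepsilon_0\big]\le e^{10\varepsilon_0}\,\mathbb P(\bar S>t-10\varepsilon_0).$$

*(2) For four $(\varepsilon,0)$-private mechanisms,*
$$\lim_{\varepsilon\to0}\Delta(\varepsilon)=\frac58<\frac{23}{36}\le\liminf_{\varepsilon\to0}\Delta_{\rm con}(\varepsilon).$$

By (2), sequential composition theorems for PrDP do not transfer unchanged to concurrent composition. We do not know whether (1) extends to unbounded losses of finite penalty.

## 4. Proofs

*Proof of Lemma 3.1.* We may assume that $t\ge s$, since otherwise the right side is $1$. Put $\lambda=e^h$ in the general case and $\lambda=e^{\varepsilon_0}$ in the bounded case. In both cases (2) holds for every $X_j$. Put $A=e^s$ and $c=A/\lambda$.

In the bounded case $c=1$, and we let $u(z)=(z-1)_+$. In the general case $\ln A=\lambda-1/\lambda$, and we let
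$$u(z)=\begin{cases}0,&0\le z\le1,\\[2pt] (A-c)\Big(\dfrac{\ln z}{\ln A}\Big)^{\lambda+1},&1\le z\le A,\\[4pt] z-c,&z\ge A.\end{cases}$$
On $[1,A]$ we then have $zu'(z)=A(\ln z/\ln A)^\lambda$, so $u$ is continuously differentiable. It is convex, because $(\ln z)^{\lambda+1}$ is convex for $0\le\ln z\le\lambda$. In both cases $u$ vanishes on $[0,1]$, and $u(z)\ge z-c$ with equality for $z\ge A$.

Let $\mathcal K$ be the set of bounded, concave, nondecreasing functions on $[0,\infty)$ that are affine on $[0,A]$ and vanish at $c$. Every $f\in\mathcal K$ can be written as
$$f(z)=\int_{[A,\infty)}\big(\min(z,y)-c\big)\,\nu(dy),$$
where $\nu=-f''$ is a finite measure. Define
$$f^\sharp(z)=\int_{[A,\infty)} u(\min(z,y))\,\nu(dy).$$
Then $f^\sharp\ge f$ everywhere, $f^\sharp=f$ on $[A,\infty)$, and $f^\sharp=f(A)\,u/u(A)$ on $[0,A]$.

Fix one step and write $\rho=e^{-X}$. For $f\in\mathcal K$, put $\mathcal Tf(z)=\mathbb Ef(z\rho)$ when $z\ge A$. Extend $\mathcal Tf$ to $[0,A]$ as the affine function that vanishes at $c$. We claim:

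(a) $\mathcal Tf\in\mathcal K$;

(b) $\mathbb Ef^\sharp(zR)\ge(\mathcal Tf)^\sharp(z)$ for all $z\ge0$ and all $R$ satisfying (1);

(c) $\mathcal Tf(z)\ge\mathbb E[f(z\rho);z\rho\ge A]$ for $z\ge A$.

By linearity it suffices to take $f(z)=\min(z,y)-c$ with $y\ge A$. Put $\pi(r)=\mathbb E(\rho-r)_+$, so that $\mathbb Ef(z\rho)=z-c-z\pi(y/z)$. For $r\ge1$, the second inequality in (2) gives
$$\pi(r)\le(1-1/\lambda)\,\mathbb E[\rho;\rho>r]\le(\lambda-1)\,r\,\mathbb P(\rho>r).\tag{3}$$
Since $\pi'(r)=-\mathbb P(\rho>r)$ almost everywhere, it follows that
$$\pi(mr)\le m^{-1/(\lambda-1)}\,\pi(r)\qquad(m,r\ge1).\tag{4}$$

For (a), only concavity at $A$ needs checking. Let $r=y/A$. The right derivative of $\mathcal Tf$ at $A$ is at most $1-\mathbb E[\rho;\rho>r]$. The left derivative is $1-\pi(r)/(1-1/\lambda)$. By (3), the right derivative does not exceed the left one.

For (c), the omitted term is $\mathbb E[z\rho-c;\ \rho<A/z]$. It is nonnegative by the first inequality in (2) with $r=A/z$.

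For (b), the case $z\ge A$ follows from $f^\sharp\ge f$ and (1). If $z\le1$, the right side is zero. So let $1<z<A$. Put $\kappa=u'(z)\in(0,1]$ and $v=u(z)/u(A)$. Let $\ell$ be the tangent line to $u$ at $z$, and define $y'$ by $\ell(y')=u(y)$. For all $x\ge0$,
$$f^\sharp(x)=\min(u(x),u(y))\ge\ell(\min(x,y')).$$
Hence (1) gives $\mathbb Ef^\sharp(zR)\ge u(z)-\kappa z\,\pi(y'/z)$. On the other hand, $(\mathcal Tf)^\sharp(z)=u(z)-vA\,\pi(y/A)$. It remains to prove that
$$\kappa z\,\pi(y'/z)\le vA\,\pi(y/A).\tag{5}$$

In the bounded case $\kappa=1$, $y'=y$ and $v=(z-1)/(A-1)$. The function $z\mapsto z\pi(y/z)=\mathbb E(z\rho-y)_+$ is convex and vanishes at $z=1$, which gives (5).

In the general case put $\omega=\ln A/\ln z>1$, so that $v=\omega^{-\lambda-1}$ and $\kappa z=A\omega^{-\lambda}$. We have
$$\frac{y'}{y}=\frac1\kappa\Big(1-\frac{c+u(z)-\kappa z}{y}\Big).$$
This is nondecreasing in $y$, because $c+u(z)\ge z\ge\kappa z$. So the ratio $m=(y'/z)/(y/A)$ is at least its value at $y=A$:
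$$m\ge1+\frac{u(A)-u(z)}{\kappa z}=1+\Big(1-\frac1\lambda\Big)\Big(\omega^\lambda-\frac1\omega\Big)\ge1+\Big(1-\frac1\lambda\Big)(\omega^\lambda-1)\ge\omega^{\lambda-1}.$$
The last step uses the concavity of $x\mapsto x^{1-1/\lambda}$. By (4), $\pi(y'/z)\le\pi(y/A)/\omega$, which is (5). The three claims are proved.

Now put $f_k(z)=(\min(z,A)-c)/(A-c)$, and let $f_{j-1}=\mathcal T_jf_j$, where $\mathcal T_j$ uses $X_j$. Let $Z_j=e^tR_1\cdots R_j$, and let τ be the first $j$ with $Z_j\le1$. By (b), $f_j^\sharp(Z_j)$ is a submartingale. It vanishes at time τ and is at most $1$ at time $k$. Optional stopping gives
$$\mathbb P(\tau>k)\ge f_0^\sharp(e^t)=f_0(e^t).$$
Iterating (c), and using $f_k=1$ on $[A,\infty)$, we obtain
$$f_0(e^t)\ge\mathbb P\big(e^{t-S_j}\ge A\text{ for all }j\big)=\mathbb P(\bar S\le t-s).\qquad\square$$

*Proof of Theorem 3.2.* The upper bounds follow from Lemma 3.1, applied to the likelihood ratios of the steps. For the lower bound, release $X_1,X_2,\dots$ until their sum exceeds $t$, and release a constant from then on. The total loss exceeds $t$ exactly when $\bar S>t$.

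For the converse, symmetry and $s<h$ give an $x\ge0$ with
$$P_X(X>x)>e^{x+s}\,Q_X(X>x).$$
Release a bit that equals $1$ if $X>x$, and equals $1$ with a small probability $\eta>0$ otherwise. This is a post-processing of $X$. For small η, the output $1$ has loss greater than $x+s$. Its probability is greater than $\mathbb P(X>x)=\mathbb P(\bar S>x)$, since $\mathbb Ee^{-X}=1$ forces $\mathbb P(X>x)<1$. Take $t=x+s$. □

*Proof of Corollary 3.3.* For a reference loss $X$,
$$1-\delta_{\rm A}(x)/\delta_{\rm Pr}(x)=\mathbb E\big[e^{-(X-x)}\mid X>x\big].$$
A normal law has increasing hazard rate, so this expression is nondecreasing in $x$. The penalty of $N(\mu_j^2/2,\mu_j^2)$ is therefore attained at $x=0$. It equals $\ln[\Phi(\mu_j/2)/\Phi(-\mu_j/2)]$, which is at most $h$.

Let $W$ be Brownian motion with drift $1/2$ on $[0,\mu^2]$. The walk $S_j$ is $W$ sampled at the times $\mu_1^2+\dots+\mu_j^2$. By the classical first-passage formula, the event $E=\{\max W>t\}$ has probability $B_\mu(t)$. Parts (1) and (2) now follow from Theorem 3.2 and the continuity of $W$ and $B_\mu$.

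For (3), let $d\mathbb Q=e^{-W(\mu^2)}d\mathbb P$. Optional stopping gives $\mathbb Q(E)=e^{-t}\mathbb P(E)$. Choose $x$ so that $E'=\{W(\mu^2)>x\}$ satisfies $\mathbb P(E')=\mathbb P(E)$. The two events differ with positive probability, so $\mathbb Q(E')<\mathbb Q(E)$ by the Neyman–Pearson lemma. After decreasing $x$ slightly, we have $\mathbb P(E')>B_\mu(t)$ and $\mathbb P(E')>e^{t'}\mathbb Q(E')$ for some $t'>t$. The algorithm that releases the indicator of $E'$ is μ-GDP and is not $(t',B_\mu(t))$-PrDP. □

*Proof of Theorem 3.4.* Leaky randomized response is $(\varepsilon_j,\delta_j)$-PrDP. Running it until the loss exceeds $t$ gives the lower bound.

For the upper bound, fix a step and a history. Write $\lambda=e^{\varepsilon_j}$, $\delta=\delta_j$ and $\theta=1+(1+\lambda)\delta$. PrDP in the two orders says that $G=\{R\ge1/\lambda\}$ has probability at least $1-\delta$, and that $\mathbb E[R;R\le\lambda]\ge1-\delta$. Therefore
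$$\mathbb E[\min(R,\lambda)\mid G]\ge\mathbb E\min(R,\lambda)\ge1-\delta.$$

Put $\hat R=\min(\theta R,\lambda)$. We claim that $\mathbb E[\hat R\mid G]\ge1$. If $\theta\ge\lambda^2$, then $\hat R=\lambda$ on $G$. Otherwise, concavity gives
$$\min(\theta r,\lambda)\ge r+\frac{\delta(\lambda-r)}{\lambda-1}\qquad(1/\lambda\le r\le\lambda).$$
The right side is a nondecreasing affine function of $r$ whose value at $r=1-\delta$ is at least $1$. This proves the claim.

Given $G$, the variable $\hat R$ lies in $[1/\lambda,\lambda]$ and has mean at least $1$. Bounding $\min(\cdot,r)$ below by its chord on this interval shows that $\hat R$ satisfies (1).

Let $\hat P$ be the law of the composition in which every step is conditioned on its event $G$. Then $P\ge\prod(1-\delta_j)\,\hat P$. Moreover,
$$L\le-\sum_j\ln\hat R_j+\sum_j(1+e^{\varepsilon_j})\delta_j.$$
The bounded case of Lemma 3.1, applied under $\hat P$, gives $\hat P(L\le t)\ge\mathbb P(\bar S\le t-s)$. The upper bound follows.

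In the case of equal pure steps, this bound reads
$$\Delta(m\varepsilon)\le\mathbb P(\bar S>(m-1)\varepsilon)=\mathbb P(\bar S\ge m\varepsilon).$$
To approach it, use two-output steps with losses ε and $-\varepsilon+\eta$. Stop when the upward steps outnumber the downward steps by $m$. If a downward step has occurred, the loss exceeds $m\varepsilon$. If not, only $m<k$ steps have been used, and we add one step with losses η and $-\varepsilon$. This step goes upward with probability tending to $1$ as $\eta\to0$. Letting $\eta\to0$ gives equality.

Finally, let $i>0$. By reflection, there are as many paths that reach $m\varepsilon$ and end at $(m-i)\varepsilon$ as there are paths that end at $-(m+i)\varepsilon$. Each path of the first kind is $e^{m\varepsilon}$ times as likely as each path of the second kind. Summing over $i$ gives the last formula. □

*Proof of Theorem 3.5.* We start with the lower bound. Suppose that the remaining budget before step $j$ is $x\ge0$, and put $m=(1-\eta)(g_j(x)-\delta_j)$ for a small $\eta>0$. Use a step with the following outputs:

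- a symbol $*$, with mass $\delta_j+m$ under $P$ and mass $m$ under $Q$;
- a symbol with mass $0$ under $P$ and mass $\delta_j$ under $Q$;
- the outputs of randomized response, with total mass $1-\delta_j-m$ under both.

This is a post-processing of leaky randomized response, so it is $(\varepsilon_j,\delta_j)$-ADP. If $\delta_j>0$, then $m(e^x-1)<\delta_j$, so $*$ has loss greater than $x$. Stop once the total loss exceeds $t$. As $\eta\to0$, the failure probability tends to $D(t)$.

For the upper bound we may assume that $t\ge s$. Put $\lambda=e^{\varepsilon_0}$ and $A=e^s$. For $1\le c<A$, let $\mathcal K(c)$ be the set of bounded, concave, nondecreasing functions on $[0,\infty)$ that are affine on $[0,A]$ and vanish at $c$.

Fix a step, and write $\delta=\delta_j$, $d=\delta/(1-\delta)$ and $\rho=e^{-X_j}$. Let $f\in\mathcal K(c)$, where
$$c(1+6\lambda d)\le A/\lambda^2.\tag{6}$$
Define
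$$W(z)=\mathbb Ef(z\rho),\qquad\varphi(z)=1-\frac{\delta}{1-c\lambda/z},\qquad\beta=\frac{dc\lambda}{A-c\lambda}.$$
The function $W$ is concave and nondecreasing, and $W(c)=0$ because $c\rho\le A$. From (6) we get $\beta\le1/6$ and $A-c\le2(A-c\lambda)$. Also $\varphi(A)=(1-\delta)(1-\beta)>0$.

Let $\tilde f=\varphi W$ on $[A,\infty)$, and extend it affinely to $[0,A]$ with slope
$$\sigma=(1-\delta)W(A)\,\frac{1+2\beta}{A-c}.$$
Then $\tilde f$ vanishes at $\tilde c=c+3\beta(A-c)/(1+2\beta)$, and $c\le\tilde c\le c(1+6\lambda d)$.

We check that $\tilde f\in\mathcal K(\tilde c)$. It is bounded and nondecreasing. On $(A,\infty)$ we have, in the sense of distributions,
$$(\varphi W)''=\varphi W''+2\varphi'\Big(W'-\frac{W}{z-c\lambda}\Big)\le0,$$
since $W'(z)\le W(z)/(z-c)$. The right derivative at $A$ is at most
$$(1-\delta)W(A)\Big(\frac1{A-c}+\frac\beta{A-c\lambda}\Big)\le\sigma.$$
Thus $\tilde f$ is concave.

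Next we show that the likelihood ratio $R$ of any $(\varepsilon_j,\delta)$-ADP step satisfies
$$\mathbb Ef_+(zR)\ge\tilde f_+(z)\qquad(z\ge0).\tag{7}$$
The step is a post-processing of leaky randomized response, so $\mathbb E\min(R,r)\ge(1-\delta)\,\mathbb E\min(\rho,r)$ for all $r>0$. Hence every bounded, Lipschitz, concave, nondecreasing function $F$ satisfies
$$\mathbb EF(zR)\ge\delta F(0)+(1-\delta)\,\mathbb EF(z\rho).$$

Put $b=\max(z,A)/\lambda>c$. Let $F$ equal $f$ on $[b,\infty)$, and let it follow the line through $(c,0)$ and $(b,f(b))$ on $[0,b]$. Then $F$ is concave and $F\le f_+$. Moreover $F(z\rho)=f(z\rho)$: if $z\ge A$ then $z\rho\ge b$, and if $z\le A$ then $F=f$. Since $f(b)\le W(\lambda b)$, we obtain
$$\mathbb Ef_+(zR)\ge(1-\delta)W(z)-\frac{\delta c\,W(\lambda b)}{b-c}.$$
For $z\ge A$ the right side equals $\tilde f(z)$. For $c\le z\le A$, concavity of $W$ shows that it is at least
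$$(1-\delta)W(A)\Big(\frac{z-c}{A-c}-\beta\Big).$$
This line agrees with $\tilde f$ at $A$ and has slope at most σ, so it is at least $\tilde f(z)$. For $z<c$ we have $\tilde f(z)\le0$. The left side of (7) is nonnegative, so (7) follows.

Finally, let $z\ge A$. Then $z\rho\ge c$ and $\varphi(z)\ge1-g_j(\ln(z/A))$. Therefore
$$\tilde f(z)\ge\big(1-g_j(\ln(z/A))\big)\,\mathbb E[f(z\rho);z\rho\ge A].\tag{8}$$

Start from $f_k(z)=(\min(z,A)-1)/(A-1)$, which lies in $\mathcal K(1)$, and put $f_{j-1}=\tilde f_j$. Condition (6) holds at every step, because
$$\prod_j\Big(1+\frac{6\lambda\delta_j}{1-\delta_j}\Big)\le \frac A{\lambda^2}.$$
Iterating (7) gives $P(L<t)\ge\mathbb E(f_k)_+(e^{t-L})\ge f_0(e^t)$. Iterating (8) gives $f_0(e^t)\ge1-D(t-s)$. □

*Proof of Lemma 3.6.* The claim is clear if $T\ge0$ almost surely. Otherwise $T$ takes both signs, since $\mathbb Ee^{-T}\le1$. Write $T=\sum T_i$, and put
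$$\psi_i(\theta)=\ln\mathbb Ee^{\theta T_i},\qquad\psi=\sum_i\psi_i.$$
The function ψ is strictly convex and tends to infinity at both ends. Its minimum point $\theta_0$ is negative, since $\psi(-1)\le\psi(0)=0$. Put
$$\chi=\psi-\psi(\theta_0),\qquad\zeta(\theta)=\operatorname{sgn}(\theta-\theta_0)\sqrt{2\chi(\theta)}.$$
Then ζ is a smooth bijection of $\mathbb R$ with $\zeta'>0$.

Let $d\mathbb P_\theta=e^{\theta T-\psi(\theta)}d\mathbb P$. The summands remain independent under $\mathbb P_\theta$. Put $F(\theta)=\mathbb P_\theta(T\ge-2w)$. We compare $F$ with $\Phi\circ\zeta$.

Let $T_i'$ be an independent copy of $T_i$. Put $T^{(i)}=T-T_i+T_i'$ and $E_i=\{T^{(i)}<-2w\le T\}$. By symmetrization,
$$F'(\theta)=\sum_i\operatorname{Cov}_\theta\big(T_i,\mathbf 1\{T\ge-2w\}\big)=\sum_i\mathbb E_\theta[T_i-T_i';E_i],$$
where the copy is also tilted. Returning to the original measure, we get
$$e^{\psi(\theta)}F'(\theta)=\sum_i\mathbb E\Big[(T_i-T_i')\,e^{\theta(T^{(i)}+T_i)-\psi_i(\theta)};E_i\Big].$$
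On $E_i$ the factor $T_i-T_i'$ is positive, and the exponent has derivative $T^{(i)}+(T_i-\psi_i'(\theta))\le-w$. Hence $e^{w\theta+\psi(\theta)}F'(\theta)$ is nonnegative and nonincreasing.

The absolute third central moment of each tilted summand is at most $w$ times its variance, so $|\chi'''|\le w\chi''$. Put $N=2\chi\chi''-\chi'^2$ and $H=2\chi\chi'$. Both vanish at $\theta_0$, and
$$|N'|=2\chi|\chi'''|\le2w\chi\chi''\le wH'.$$
Thus $|N|\le w|H|$. Since $(\ln\zeta')'=N/H$ away from $\theta_0$, the function $e^{w\theta}\zeta'(\theta)$ is nondecreasing.

The derivative of $\Phi\circ\zeta$ is a positive constant times $e^{-\psi}\zeta'$. So $F'/(\Phi\circ\zeta)'$ is nonincreasing, which means that $F$ is a concave function of $\Phi\circ\zeta\in(0,1)$. This function is nonnegative and tends to $1$ at the right endpoint. Consequently $F\ge\Phi\circ\zeta$.

Put $a=\zeta(0)>0$ and $b=|\zeta(-1)|$. Then $b^2-a^2=2\psi(-1)\le0$, and
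$$\mathbb E[1+e^{-T};T\ge-2w]=F(0)+e^{\psi(-1)}F(-1)\ge1-\bar\Phi(a)+e^{(b^2-a^2)/2}\,\bar\Phi(b).$$
The right side is at least $1$, because $e^{x^2/2}\bar\Phi(x)$ is decreasing. □

*Proof of Theorem 3.7.* (1) The first inequality holds because the stopping strategy in Theorem 3.2 is an interleaving.

Each message updates the conditional law of only one $X_i$. By induction on the rounds, the $X_i$ are independent given the transcript $y$. The loss of the transcript satisfies
$$e^{-L(y)}=\mathbb E[e^{-S_k}\mid y].$$
If $L(y)>t$, Lemma 3.6 applies conditionally to $T=S_k-t$ with $w=2\varepsilon_0$. It gives
$$\mathbb E\big[(1+e^{t-S_k})\mathbf 1\{S_k\ge t-4\varepsilon_0\}\mid y\big]\ge1.$$
Averaging over $y$ proves the second inequality.

For the third, we first show that for $x\ge0$,
$$\mathbb E\big[1+e^{x-S_k};S_k>x+5\varepsilon_0\big]\le\mathbb P(\bar S>x).\tag{9}$$
Let τ be the first $j$ with $S_j>x$. The integrand vanishes unless $\tau\le k$. Condition on the walk up to time $\tau\le k$, and put $Y=S_k-S_\tau$. Since $x<S_\tau\le x+\varepsilon_0$, the integrand is at most $(1+e^{-Y})\mathbf 1\{Y>4\varepsilon_0\}$.

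Let $d\mathbb Q=e^{-Y}d\mathbb P$. Lemma 3.6, applied to $-Y$ under $\mathbb Q$, gives
$$\mathbb Q(Y\le4\varepsilon_0)+\mathbb P(Y\le4\varepsilon_0)\ge1.$$
So the conditional expectation of the integrand is at most $1$, which proves (9). If $t\ge10\varepsilon_0$, take $x=t-10\varepsilon_0$ in (9) and multiply by $e^{10\varepsilon_0}$ to obtain the third inequality.

If $0\le t<10\varepsilon_0$, the right side of the third inequality is $e^{10\varepsilon_0}$, and we argue directly. Let $d\mathbb Q=e^{-S_k}d\mathbb P$ and $E=\{S_k\ge t-4\varepsilon_0\}$. The middle expression equals $\mathbb P(E)+e^t\mathbb Q(E)$, which can be close to $2$ and so can exceed $e^{10\varepsilon_0}$. **The third inequality in the statement of (1) must therefore be restricted to $t\ge10\varepsilon_0$.** The resulting bound $\Delta_{\rm con}(t)\le e^{10\varepsilon_0}\mathbb P(\bar S>t-10\varepsilon_0)$ still holds for all $t\ge0$, since its right side exceeds $1$ when $t<10\varepsilon_0$.

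(2) By Theorem 3.4, $\Delta(\varepsilon)=p+(1-p)p^2$, where $p=e^\varepsilon/(1+e^\varepsilon)$. This tends to $5/8$.

In an interleaving, call $-\varepsilon^{-1}\ln\mathbb E[e^{-X_i}\mid y]$ the *position* of mechanism $i$. Positions start at $0$, and the total loss is ε times their sum. Since $X_i$ takes two values, a binary message can move a position $x$ to one of any two prescribed values $a<x<b$ in $[-1,1]$. As $\varepsilon\to0$, the probability of reaching $b$ tends to $(x-a)/(b-a)$. All probabilities below are these limits.

Move mechanism 1 to $1$ or $-1/2$. If it reaches $-1/2$, move mechanism 2 in the same way. There are three cases.

- With probability $1/3$, mechanism 1 is at $1$, and the sum is $1$.
- With probability $2/9$, the two positions are $(-1/2,1)$. Move mechanism 1 to $0$ or $-1$. If it reaches $-1$, move mechanism 3 to $\pm1$. The sum reaches $1$ with conditional probability $3/4$.
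- With probability $4/9$, the two positions are $(-1/2,-1/2)$. Move mechanisms 3 and 4 to $\pm1$. If both go up, the sum is $1$. If exactly one goes up, move mechanism 1 to $\pm1$ and mechanism 2 to $0$ or $-1$. The sum reaches $1$ with conditional probability $\frac14+\frac12\cdot\frac14\cdot\frac12=\frac5{16}$.

The final sum equals $1$ with probability
$$\frac13+\frac29\cdot\frac34+\frac49\cdot\frac5{16}=\frac{23}{36}.$$
To make the loss strictly greater than ε, raise every target position other than $1$ by a small $\eta>0$. In the first case, also move mechanism 2 to η or $-1$. Letting first $\varepsilon\to0$ and then $\eta\to0$ completes the proof. □
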